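# HBU: A Histogram-Based Underestimation method with optimal exponential cost for global optimization in rugged funnels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The paper determines, up to polynomial factors, the number of energy evaluations needed to reach the bottom of a rugged funnel. A funnel is a nested sequence of unknown, possibly non-convex basins, joined by pathways that give up at most one bit of entropy per stage. The energy has roughness $B$ if, after binning, it correctly orders conformations more than $B$ stages apart. On any compact connected Lie group, one algorithm reaches the bottom at a cost of $2^B$ times a polynomial in the dimension, the number of stages, the number of bins, and the length-to-width ratio of the pathways. When the basin volumes halve at each stage, no algorithm avoids the factor $2^B$ in the worst case, even if it knows the funnel up to a translation. The algorithm is a constant-gain Wang–Landau walk whose histogram is shown to underestimate the best possible bias, hence the name Histogram-Based Underestimation (HBU). The analysis extends to arbitrary landscapes. Up to a logarithm and a polynomial in the number of bins and the range of the bias, HBU matches the worst-case hitting time of every Metropolis, simulated tempering or replica exchange scheme with the same moves and energy resolution.**

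*Index Terms*— **Global optimization, energy funnels, underestimation, Wang–Landau algorithm, oracle complexity, protein docking.**

## I. Introduction

Proteins fold and bind far faster than a blind search of their conformations would allow [2]. The accepted explanation is that the energy landscape is a funnel, in which energy falls as entropy is given up, while ruggedness slows the descent [3], [4]. For optimization this raises two questions. How much does ruggedness cost? Can an algorithm pay no more than this cost without knowing the shape of the funnel?

Paschalidis, Shen, Vakili and Vajda [1], extending Phillips et al. [5], exploit a funnel by underestimating its local minima with a convex quadratic and using the underestimator to bias sampling. They prove that their SDU method converges as the sample size grows, provided the extreme points of the convex hull of the epigraph lie on a quadratic. The dependence of the cost on dimension and ruggedness is left open.

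Later complexity results prescribe the shape of the funnel. Belloni et al. [6] minimize to accuracy $\epsilon$, in polynomial time, a function of $n$ variables within $O(\epsilon/n)$ of a convex one. Lower bounds appear in [7], [8]. Mangoubi and Vishnoi [9] also allow a relative error of order $1/n$. Functions between two paraboloids are treated in [10], [11], and star-convex functions with essentially exact values in [12].

We assume no convexity and no known relation between energy and entropy. Ruggedness is measured by one number $B$, the bits of entropy over which energy comparisons may mislead. We prove the following.

1. *The cost of a funnel is $2^B$.* Under Assumption A, HBU reaches the bottom in $2^B$ times a polynomial number of evaluations (Thm. V.2). The factor $2^B$ is necessary for the translates of every funnel whose basin volumes halve at each stage (Thm. V.3). In $\mathbb R^n$, an unknown orientation can be learned as well (Thm. V.4).
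2. *The best bias need not be known.* On any landscape, HBU is nearly as fast as the best weighted Metropolis walk with the same moves and energy resolution, judged from its worst starting point (Thm. III.2). The benchmark includes tempering and replica exchange (Prop. IV.1).

The second result is the key to the first. As in SDU, an underestimator biases the sampling. What HBU underestimates is the unknown transformation of the energy that makes the search fastest.

The update rule is that of Wang and Landau [13], with a constant gain and a bias rounded to integers. Hansmann and Wille [14] used such a rule for protein optimization. The analyses known to us give asymptotic convergence or finite termination [15], [16], or exit times for a small model [17]. Better weights have been sought numerically [18] and through fixed transformations of the energy [19]. Our contribution is the guarantee. Its proof uses three standard tools: comparison of Dirichlet forms [20], exponential tilting of a transition operator [21], and canonical paths [22].

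Sec. II defines funnels and escape times. Sec. III presents HBU, and Sec. IV compares it with other schemes. The bounds for funnels are in Sec. V, applications in Sec. VI, and conclusions in Sec. VII.

*Notational Conventions:* All sets and maps are Borel. We write $1_A$ for the indicator of $A$, a prime for the transpose, and $\mathrm{poly}(\cdot)$ for a polynomial in the listed arguments. The allowed probability of failure is $\beta\in(0,1)$. Cost is the number of evaluations of the energy $f$.

## II. Preliminaries and Background

### A. Funnels and their roughness

Let $\mathscr X$ be a compact connected Lie group of dimension $n$, with a bi-invariant Riemannian distance $d$ and normalized volume $\mu$. Products of circles and copies of $SO(3)$ describe torsion angles and rigid rotations. A box of translations becomes a torus when it is reflected in its faces. These spaces have non-negative Ricci curvature. By the Bishop–Gromov inequality [26], shrinking the radius of a ball by a factor $\theta\le1$ retains at least a fraction $\theta^n$ of its volume.

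**Assumption A**
*There are basins $\mathscr X=C_0\supseteq C_1\supseteq\dots\supseteq C_H$, with $H\ge1$, and numbers $\rho>0$, $\Lambda\ge1$. For each $k<H$ there are maps $\Phi_{k,t}:C_k\to C_k$, $t\in[0,1]$, with $\Phi_{k,0}$ the identity and $\Phi_{k,1}(C_k)\subseteq C_{k+1}$. They satisfy:*

(i) $d(\Phi_{k,t_1}x,\Phi_{k,t_2}x)\le\Lambda\rho|t_1-t_2|$;

(ii) $\mu(\Phi_{k,t}^{-1}A)\le2\mu(A)$ *for every set $A$;*

(iii) *for $1\le k\le H$, every ball of radius $\rho$ centered in $C_k$ lies in $C_{k-1}$.*

The curves $t\mapsto\Phi_{k,t}x$ are the *pathways*, and $\Lambda$ bounds their length-to-width ratio. Condition (ii) says that a stage gives up at most one bit of entropy, so $\mu(C_k)\ge2^{-k}$. We call the funnel *tight* if also $\mu(C_k)\le2^{1-k}$ for all $k$. Blind search then needs about $2^H$ samples to find the bottom $C_H$. We put $C_k=\mathscr X$ for $k<0$ and define the *depth* $s(x)=\max\{k\mid x\in C_k\}$.

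Partition the range of $f$ into $L$ intervals, called *bins* and numbered in increasing order. Let $b(x)$ be the bin of $f(x)$. For an integer $0\le B\le H$, we say that $f$ has *roughness at most $B$* if

$$b(x)\le b(z)\ \Longrightarrow\ s(x)\ge s(z)-B. \tag{1}$$

Nothing else is required of $f$. It may be discontinuous and have any number of local minima.

As in [1], one may work on the surface spanned by the local minima. Let $f(x)$ be the energy after a local minimization that moves $x$ by at most $\rho$. By (iii), this changes the depth by at most one. If (1) holds among the local minima, then $f$ has roughness at most $B+2$, however high the barriers between them are.

### B. Weighted walks and escape times

In this subsection, Sec. III and Sec. IV-A, $(\mathscr X,\mu)$ may be any probability space and no funnel is assumed.

Fix a proposal kernel $Q$ such that $\mu(dx)Q(x,dz)$ is symmetric. A *weight* is a function $w$ bounded above and away from zero. Its Metropolis kernel $P_w$ stays put with probability $1/2$. Otherwise it draws $z$ from $Q(x,\cdot)$ and moves there with probability $\min\{1,w(z)/w(x)\}$. This operator is self-adjoint and positive semi-definite for the inner product $\langle u,v\rangle_w=\int uvw\,d\mu$. Its Dirichlet form is

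$$\mathscr E_w(u)=\langle u,u-P_wu\rangle_w=\frac14\iint\min\{w(x),w(z)\}\,(u(x)-u(z))^2\,\mu(dx)Q(x,dz). \tag{2}$$

Let $D$ be the set of conformations we wish to leave. The *escape time* $\tau(w)$ is the least $\tau\ge1$ such that

$$\|u\|_w^2\le\tau\,\mathscr E_w(u)\quad\text{for all }u\in L^2(\mu)\text{ vanishing outside }D. \tag{3}$$

It is unchanged when $w$ is multiplied by a constant. Since (2) increases with $w$,

$$w\le\tilde w\le cw\ \Longrightarrow\ \tau(\tilde w)\le c\,\tau(w). \tag{4}$$

If a reversible chain leaves $D$ in expected time at most $\tau$ from every starting point, then it satisfies (3). Indeed, let $P_D$ be its kernel restricted to $D$. The kernel $(I-P_D)^{-1}=\sum_iP_D^i$ is self-adjoint and non-negative, with row sums at most $\tau$. By Schur's test its norm is at most $\tau$.

We denote by $\mathscr W_H$ the set of weights that vary by a factor of at most $2$ within each bin and at most $2^H$ overall. It is closed under positive linear combinations. For bins of width $\delta$, the set $\mathscr W_L$ contains the Boltzmann weights at all temperatures above $\delta/\ln2$.

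## III. HBU: Histogram-Based Underestimation Method

### A. The HBU Algorithm

The algorithm is given in Fig. 1. Apart from $Q$ and the bins, it has one integer parameter $J\ge1$. We identify a function $U$ on bins with the function $U(b(x))$ on $\mathscr X$.

> 1) **Initialization:** Set all counts $n_j$ to zero and $U_0=0$. Draw $X_1$ from $\mu$ and set $i=1$.
> 2) **Underestimation:** Add one to $n_{b(X_i)}$. Set $U_i(j)=\lfloor n_j/J\rfloor$ for every bin $j$.
> 3) **Exploration:** Obtain $X_{i+1}$ from $X_i$ by one Metropolis step with weight $2^{-U_i}$.
> 4) **Termination:** If the budget is spent, output the point of lowest energy seen. Otherwise increase $i$ by one and go to Step 2.

*Fig. 1. The HBU algorithm.*

### B. Visits to the contact set

Suppose that an unknown integer-valued bias $V$ on the bins gives a short escape time, and that $U\le V$. The walk with weight $2^{-U}$ may be extremely slow. However, it cannot linger on the *contact set* $A_U=\{x\mid U(x)=V(x)\}$. The bins where it does linger are therefore those in which $U$ can safely be raised. The next lemma is the basis for this claim.

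**Lemma III.1** *Let $U\le V$ and $\tau(2^{-V})\le1/\theta$. Put $w=2^{-U}$ and $h_U=\exp(\theta1_{A_U}/2)$. Then the operator*

$$M_Uv=1_Dh_U\,P_w(1_Dh_Uv)$$

*satisfies $\|M_Uv\|_w\le\|v\|_w$.*

*Proof:* Let $u$ vanish outside $D$. We have $w=2^{-V}$ on $A_U$ and $w\ge2^{-V}$ everywhere. Hence

$$\theta\int_{A_U}u^2w\,d\mu\le\theta\|u\|_{2^{-V}}^2\le\mathscr E_{2^{-V}}(u)\le\mathscr E_w(u).$$

Take $u=1_Dh_Uv$. Since $1-e^{-\theta}\le\theta$,

$$\langle v,M_Uv\rangle_w=\|u\|_w^2-\mathscr E_w(u)\le\|u\|_w^2-(1-e^{-\theta})\int_{A_U}u^2w\,d\mu=\|1_Dv\|_w^2.$$

The claim follows because $M_U$ is self-adjoint and positive semi-definite. ■

### C. Competing with the best weight

**Theorem III.2** *Let $D$ be any set and $H\ge1$ an integer. Suppose that some $w\in\mathscr W_H$ has $\tau(w)\le\tau$. For $N=L(H+1)J$, the HBU walk satisfies*

$$\mathbf P[X_1,\dots,X_N\in D]\le(2N)^{LH+1}\exp\Big(-\frac{J-1}{4\tau}\Big). \tag{5}$$

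*In particular, for a suitable $J$ it leaves $D$ with probability at least $1-\beta$ within*

$$O\big(\tau L^2H^2\ln(2\tau LH/\beta)\big) \tag{6}$$

*evaluations.*

*Proof:* Scale $w$ so that its supremum is one. Let $w_j$ be its supremum on bin $j$, and set $V(j)=\lfloor-\log_2w_j\rfloor$, with $V(j)=0$ for an empty bin. Then $0\le V\le H$ and $w\le2^{-V}\le4w$. By (4), Lemma III.1 applies with $\theta=1/(4\tau)$.

Since $\sum_j(V(j)+1)J\le N$, there is a first time $T\le N$ at which some count $n_j$ reaches $(V(j)+1)J$. For $i<T$ we have $U_i\le V$. Each of the last $J$ visits to that bin occurs at a time $i$ with $U_{i-1}(j)=V(j)$. The event in (5) therefore implies

$$X_1,\dots,X_T\in D\quad\text{and}\quad\sum_{i=1}^T1_{A_{U_{i-1}}}(X_i)\ge J. \tag{7}$$

Call $(T,U_1,\dots,U_{T-1})$ the *schedule*. It is determined by $T$ and by the time, if any, at which each bin reaches each of the levels $1,\dots,H$. So there are at most $N^{LH+1}$ possible schedules.

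Fix one of them. Consider the non-adaptive chain that starts from $\mu$ and uses the weight $2^{-U_i}$ at step $i$. On the set of paths that produce this schedule, its law agrees with that of HBU. It suffices to bound the probability of (7) for this chain and sum over the schedules.

Define

$$Z=\prod_{i=1}^T1_D(X_i)\ \prod_{i=1}^{T-1}h_{U_i}(X_i)\,h_{U_i}(X_{i+1}).$$

The contact sets $A_{U_i}$ increase with $i<T$. Each visit counted in (7) thus contributes a factor $e^\theta$ to $Z$, except that a factor $e^{\theta/2}$ may be missing at each end of the path. Hence $Z\ge e^{\theta(J-1)}$ on the event (7). By the Markov property and the Cauchy–Schwarz inequality,

$$\mathbf E[Z]\le\int M_{U_1}\cdots M_{U_{T-1}}1\,d\mu\le\|M_{U_1}\cdots M_{U_{T-1}}1\|_{2^{-U_0}}.$$

We estimate this norm from right to left. The constant function has norm at most one. Each $M_{U_i}$ is a contraction for its own weight. Passing from the weight $2^{-U_i}$ to $2^{-U_{i-1}}$ multiplies the norm by at most $\sqrt2$, and these weights differ for at most $LH$ indices. Consequently $\mathbf E[Z]\le2^{LH/2}$. Markov's inequality and the union bound give (5).

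The right hand side of (5) is at most $\beta$ whenever $J\ge c\,\tau LH\ln(2\tau LH/\beta)$, for a large enough absolute constant $c$. This gives (6). ■

The algorithm uses neither $w$ nor $D$. It does not need $\tau$ or $H$ either. One can run independent copies with $J=2^r$, $r=1,2,\dots$, and give copy $r$ a share $1/(r(r+1))$ of the evaluations. This multiplies (6) by the square of its logarithm.

## IV. The importance of the choice of weight

### A. Simulated tempering and replica exchange

Both methods use a ladder of weights $w_1,\dots,w_r$. Simulated tempering has a state $(x,k)$, and either moves $x$ by $P_{w_k}$ or changes $k$. It is reversible for a density proportional to $c_kw_k(x)$, with constants $c_k>0$. Replica exchange has a state $(x_1,\dots,x_r)$, and either moves a randomly chosen $x_k$ by $P_{w_k}$ or attempts a swap. It is reversible for $\prod_kw_k(x_k)$.

The next result shows that Thm. III.2 covers both. Related comparisons for mixing are due to Madras and Piccioni [23] and Zheng [24].

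**Proposition IV.1** *Let $w_1,\dots,w_r\in\mathscr W_H$. Suppose that, from every starting state, one of the two methods produces a conformation outside $D$ in expected time at most $\tau$, where $\tau\ge1$. Then $\tau(w)\le\tau$ for some $w\in\mathscr W_H$.*

*Proof:* For $u$ vanishing outside $D$, define $a(u)\in\mathbb R^r$ by $a_k(u)=\tau\mathscr E_{w_k}(u)-\|u\|_{w_k}^2$. If $w=\sum_kc_kw_k$ with $c\ge0$, then (2) gives $\mathscr E_w\ge\sum_kc_k\mathscr E_{w_k}$. It is therefore enough to find a non-zero $c\ge0$ with $c'a(u)\ge0$ for all $u$.

For simulated tempering, this is inequality (3) for the test function $(x,k)\mapsto u(x)$.

For replica exchange, use the test function $\prod_ku(x_k)$. Swaps do not change it. For $u\ne0$, (3) then gives $\max_k\mathscr E_{w_k}(u)/\|u\|_{w_k}^2\ge1/\tau$. Thus the set

$$\{y\in\mathbb R^r\mid y\ge a(u)\text{ for some }u\}$$

misses the open negative orthant. This set is a convex cone, because the triangle inequality in $\mathbb R^2$ and (2) give $a\big(\sqrt{u_1^2+u_2^2}\big)\le a(u_1)+a(u_2)$. A separating hyperplane provides $c$. ■

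### B. Limitations of the flat histogram

The Wang–Landau rule is usually viewed as a way to learn the weight that gives all bins equal mass [25]. That weight can have a much larger escape time than the best one.

Let $1\le B\le n$ and $H=2B+1$. On the unit torus take concentric cubes $C_k$ of side $2^{-k/n}$. With contractions toward the center as pathways, they form a tight funnel with $\rho=1/(100n)$ and $\Lambda=50\sqrt n$. Let $Q$ be uniform on balls of radius $\rho$, and let $D=\mathscr X\setminus C_H$.

Choose a ball of radius $2\rho$ in $C_B\setminus C_{B+1}$. Let $S$ be a concentric ball of radius at most $\rho$ and volume at most $2^{-2B-1}$. Put $f=-2B$ on $S$, $f=0$ on the rest of the larger ball, and $f=-s$ elsewhere. With one bin per value, (1) holds.

The flat-histogram weight $w$, the reciprocal of the bin volume, is at least $4^B$ on $S$ and at most $2$ on the rest of the larger ball. Taking $u=1_S$ in (3) gives $\tau(w)\ge4^B$. To obtain the factor $2^B$ below, it matters that Thm. III.2 compares HBU with every weight.

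## V. On HBU's Convergence in a Funnel

### A. The upper bound

We first study the ideal weight $2^s$, which the algorithm cannot evaluate. Write $\mathscr E^\circ$ for its Dirichlet form, and put

$$[u]_k=\Big(2^k\int_{C_k}u^2\,d\mu\Big)^{1/2}.$$

In the next lemma the distance may be a multiple of $d$ or, when $\mathscr X\subset\mathbb R^n$, any Euclidean norm.

**Lemma V.1** *Suppose that with probability $q$ the kernel $Q$ proposes a uniform point of the unit ball around the current state. Let $\Phi_t:S\to\mathscr X$, $t\in[0,1]$, start at the identity, have speed at most $\ell\ge1$, and satisfy $\mu(\Phi_t^{-1}A)\le2\mu(A)$ for all $A$. If the unit ball around every $\Phi_tx$ lies in $C_{k-1}$, then*

$$\Big(2^k\int_S\big(u(x)-u(\Phi_1x)\big)^2d\mu\Big)^{1/2}\le14(n+2)\,\ell\sqrt{\mathscr E^\circ(u)/q}. \tag{8}$$

*Proof:* Let $\Gamma(y)$ be the average of $\min\{2^{s(y)},2^{s(z)}\}(u(y)-u(z))^2$ over $z$ in the unit ball around $y$, where points outside $\mathscr X$ contribute zero. By (2), $\int\Gamma\,d\mu\le4\mathscr E^\circ(u)/q$.

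Let $m=\lceil(n+1)\ell\rceil$ and $y_i=\Phi_{i/m}x$. The ball of radius $n/(n+1)$ around $y_i$ lies in the unit balls around both $y_i$ and $y_{i+1}$. It has at least a fraction $1/e$ of their volume, and all points involved have depth at least $k-1$. Averaging

$$(u(y_i)-u(y_{i+1}))^2\le2(u(y_i)-u(z))^2+2(u(y_{i+1})-u(z))^2$$

over $z$ in this ball gives

$$2^k(u(y_i)-u(y_{i+1}))^2\le4e\,\big(\Gamma(y_i)+\Gamma(y_{i+1})\big).$$

The integral of the right hand side over $x\in S$ is at most $16e\int\Gamma\,d\mu\le64e\,\mathscr E^\circ(u)/q$. Summing the $m$ steps by the triangle inequality in $L^2(S)$ yields (8), since $64e<14^2$ and $m\le(n+2)\ell$. ■

**Theorem V.2** *Let Assumption A hold and let $f$ have roughness at most $B$. Run HBU with proposals uniform on balls of radius $\rho$. For a suitable $J$, it visits $C_H$ with probability at least $1-\beta$ within*

$$O\big(2^B\,n^2\Lambda^2L^2H^5\,\ln(2^{B+1}n\Lambda LH/\beta)\big)$$

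*evaluations. Its output then has energy at most $\sup_{C_H}f$.*

*Proof:* Let $D=\mathscr X\setminus C_H$ and let $u$ vanish on $C_H$. By condition (ii),

$$2^k\int_{C_k}u(\Phi_{k,1}x)^2\,d\mu\le[u]_{k+1}^2.$$

Lemma V.1, for the distance $d/\rho$ and $S=C_k$, therefore gives

$$[u]_k\le[u]_{k+1}+14(n+2)\Lambda\sqrt{\mathscr E^\circ(u)}. \tag{9}$$

Since $[u]_H=0$, we obtain

$$\|u\|_{2^s}^2\le\sum_{k<H}[u]_k^2\le196(n+2)^2\Lambda^2H^3\,\mathscr E^\circ(u).$$

Let $\bar s(x)$ be the largest depth of a point in the same bin as $x$. By (1), $s\le\bar s\le s+B$. The weight $2^{\bar s}$ is constant on bins and belongs to $\mathscr W_H$. By (4),

$$\tau(2^{\bar s})\le2^B\tau(2^s)\le196\cdot2^B(n+2)^2\Lambda^2H^3. \tag{10}$$

Thm. III.2 completes the proof. ■

With the interleaved copies of Sec. III-C, the only inputs are $\rho$ and the bins.

### B. A matching lower bound

The converse is elementary. It holds for each tight funnel separately.

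**Theorem V.3** *Fix a tight funnel and an integer $0\le B<H$. For every randomized algorithm making $N$ evaluations, there are a translate of the funnel and an energy $f$, of roughness at most $B$ with at most $H+1$ bins, such that the output has energy at most the supremum of $f$ over the bottom with probability at most $(N+1)2^{-B}$.*

*Proof:* Draw $y$ uniformly from $\mathscr X$ and use the basins $yC_k$. Let $f(x)=-s(y^{-1}x)$ on $yC_{B+1}$ and $f(x)=0$ elsewhere, with one bin per value. Points outside $yC_{B+1}$ have depth at most $B$, so (1) holds. A successful output must lie in $yC_{B+1}$.

Fix the algorithm's random seed and run it on the zero function. Its $N$ queries and its output do not depend on $y$. Each lies in $yC_{B+1}$ with probability $\mu(C_{B+1})\le2^{-B}$. If none does, the run on $f$ is identical and fails. Averaging over the seed and choosing $y$ gives the claim. ■

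For tight funnels with $H$, $\Lambda$ and $L$ polynomial in $n$, and $H+1$ or more bins allowed, the worst-case cost is thus $2^{B\pm O(\log n)}$. It is polynomial exactly when $B=O(\log n)$.

### C. Funnels of unknown orientation

A main point of [1] is that funnels are elongated in unknown directions, which makes $\Lambda$ large. In Euclidean space these directions can be learned by a second underestimator, a quadratic form that also only grows.

**Assumption B**
*The set $\mathscr X\subset\mathbb R^n$ is a convex body of diameter at most one, with normalized volume $\mu$. The basins are nested and $\mu(C_1)\ge1/2$. For each $1\le k<H$ there is a Euclidean norm $\|\cdot\|_k$, whose unit ellipsoid $E_k$ contains the ball of radius $\rho\le1$, such that, with $\Lambda\ge1$:*

(i) *there are pathways $\Phi_{k,t}$ from $C_k$ to $C_{k+1}$ as in Assumption A, satisfying its condition* (ii), *with speed at most $\Lambda$ in $\|\cdot\|_k$;*

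(ii) $C_k+E_k\subseteq C_{k-1}$;

(iii) *$C_{k-B-1}$ has diameter at most $\Lambda$ in $\|\cdot\|_k$.*

The ellipsoids are unknown and may become exponentially eccentric with depth. Condition (iii) limits the change of scale over $B+1$ stages.

For each bin $j$ keep an anchor $a_j$, initially undefined, and a matrix $\Sigma_j$, initially $\rho^2I$. Let $F_j=\{y\mid y'\Sigma_j^{-1}y\le1\}$. Call $x$ *covered* if, for every $j\ge b(x)$, the anchor is defined and $x\in a_j+F_j$. Let $K$ be the largest integer with $2^K\le(1+K/\rho^2)^n$, so that $K=O(n\ln(2n/\rho))$, and put $\Theta=\sqrt{1+K\Lambda^2}$. The method is given in Fig. 2.

> 1) Let $Q$ choose equally among $L+1$ moves: a uniform point of $\mathscr X$, or a uniform point of $x+F_j/(4\Theta)$ for $j=1,\dots,L$. Proposals outside $\mathscr X$ are rejected.
> 2) Run HBU afresh until it visits an uncovered point $x$. If none appears in $N$ steps, stop.
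> 3) Choose a bin $j\ge b(x)$ for which the covering condition fails. If $a_j$ is undefined, set $a_j=x$. Otherwise add $(x-a_j)(x-a_j)'$ to $\Sigma_j$. Go to Step 1.

*Fig. 2. HBU with learned orientation.*

**Theorem V.4** *Let Assumption B hold and let $f$ have roughness at most $B$. Given $\Lambda,\rho,H,B$ and the bins, the method of Fig. 2 with suitable $J$ and $N$ visits $C_H$ with probability at least $1-\beta$ within*

$$2^B\,\mathrm{poly}\big(n,\Lambda,L,H,\ln(1/\rho),\ln(1/\beta)\big)$$

*evaluations.*

*Proof:* Each update of $\Sigma_j$ at least doubles its determinant, and adds at most one to its largest eigenvalue. So $\Sigma_j$ is updated at most $K$ times, and there are at most $L(K+1)+1$ runs.

Fix a run. Let $D$ be the set of covered points outside $C_H$, and let $u$ vanish outside $D$. We establish an analogue of (9).

For $k=0$, compare $u(x)$ with $u(z)$ for $z$ uniform in $C_1$. The uniform move and $\mu(C_1)\ge1/2$ give

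$$[u]_0\le[u]_1+\sqrt{8(L+1)\mathscr E^\circ(u)}.$$

For $1\le k<H$, let $j$ be the highest bin meeting $C_{k-1}$. If $a_j$ is undefined, then $u=0$ on $C_{k-1}$ and $[u]_k=0$. Otherwise $D\cap C_{k-1}\subseteq a_j+F_j$. By (1), the anchor and all points used to update $\Sigma_j$ lie in $C_{k-B-1}$. Condition (iii) then gives $F_j\subseteq\Theta E_k$. We apply Lemma V.1 with $q=1/(L+1)$ and the norm whose unit ball is $F_j/(4\Theta)\subseteq E_k/4$. There are two cases.

If $E_k\subseteq4F_j$, the pathways have speed at most $16\Theta\Lambda$ in this norm. As before,

$$[u]_k\le[u]_{k+1}+224(n+2)\Theta\Lambda\sqrt{(L+1)\mathscr E^\circ(u)}. \tag{11}$$

Otherwise there is a vector $y\in\frac34E_k$ with $y'\Sigma_j^{-1}y=9$. Use $S=D\cap C_k$ and $\Phi_tx=x+ty$, which has speed $12\Theta$. The unit balls around these paths lie in $C_k+E_k\subseteq C_{k-1}$. For $x\in S$, the endpoint $x+y$ lies in $C_{k-1}$ but outside $a_j+F_j$, so $u(x+y)=0$. Thus (8) bounds $[u]_k$ directly, and (11) holds again.

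Summing as in Thm. V.2 and using (4) gives $\tau(2^{\bar s})=O(2^Bn^2\Theta^2\Lambda^2LH^3)$, uniformly over the runs. Choose $J$ and $N$ by Thm. III.2 so that each run leaves its set $D$ except with conditional probability $\beta/(L(K+1)+1)$. The last run meets no uncovered point, so it can leave $D$ only by visiting $C_H$. ■

## VI. Applications

### A. Convex underestimators with an unknown error profile

Let $g$ be convex and $G$-Lipschitz on a box of diameter $R$, with minimum zero. Let $v(h)$ be the fraction of the box on which $g\le h$.

**Corollary VI.1** *Suppose $g\le f-c\le\varphi(g)$, where $c$ is a constant and $\varphi$ is non-decreasing with $\varphi(h)\ge h$. Let $\epsilon>0$ satisfy $v(\epsilon)<1$. Without knowing $g$, $c$ or $\varphi$, HBU visits $\{g\le\epsilon\}$ with probability at least $1-\beta$ within*

$$\Omega\cdot\mathrm{poly}\big(n,\varphi(GR)/\epsilon,\ln(1/\beta)\big),\qquad\Omega=\sup_{h\ge\epsilon}\frac{v(\varphi(h)+\epsilon/n)}{v(h)},$$

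*evaluations.*

*Proof:* Contraction toward a minimizer shows that

$$v(\theta h)\ge\theta^nv(h),\qquad0<\theta\le1. \tag{12}$$

Hence $v$ is continuous for $h>0$. It is strictly increasing while $v<1$, since $g$ is continuous.

Put $H=\lceil-\log_2v(\epsilon)\rceil\le1+n\log_2(GR/\epsilon)$. For $1\le k\le H$ let $C_k=\{g\le h_k\}$, where $v(h_k)=2^{H-k}v(\epsilon)$. By (12), $h_{k-1}\ge2^{1/n}h_k$ for $k\ge2$. Condition (iii) of Assumption A therefore holds with $\rho=\epsilon/(2nG)$.

We use a theorem of McCann [27]. For two bounded, compactly supported probability densities there is a map $T$ carrying the first to the second, such that each $(1-t)I+tT$ carries the first to a density bounded by the larger of their suprema. Applied to the uniform densities on $C_k$ and $C_{k+1}$, this gives pathways satisfying (ii). They stay in $C_k$ by convexity and satisfy (i) with $\Lambda=R/\rho$. We reflect the construction onto the torus. Folding the torus onto the box does not increase distances, so (iii) is preserved.

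Use bins of width $\epsilon/n$. If $b(x)\le b(z)$ and $z\in C_k$ with $k\ge1$, then $g(x)\le\varphi(h_k)+\epsilon/n$. Thus $v(g(x))\le\Omega v(h_k)$, and (1) holds with $B=\lceil\log_2\Omega\rceil$. Apply Thm. V.2. ■

For $\varphi(h)=\lambda h+\Delta$, (12) gives $\Omega\le e(\lambda+\Delta/\epsilon)^n$. This is an explicit exponential factor at every error level in the models of [6], [9], although the dependence on $1/\epsilon$ is polynomial where that of [6] is logarithmic. The bound also adapts to the instance. If $g$ depends on only $r$ unknown coordinates, the exponent $n$ is replaced by $r$.

### B. Rotations, torsions and curved valleys

A compact connected group carries no non-constant geodesically convex function, but it does carry funnels. Let $\mathscr X$ have diameter $R$. For each $x$, let $\gamma_x:[0,1]\to\mathscr X$ be a minimizing geodesic from an unknown point $x^*$ to $x$.

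**Corollary VI.2** *Let $g\ge0$ be $G$-Lipschitz with $g(\gamma_x(\theta))\le\theta g(x)$ for all $x$ and $\theta$. Fix $p\ge1$ and suppose $g^p\le f-c\le\kappa g^p$. For $0<\epsilon<GR$, HBU visits $\{g\le\epsilon\}$ with probability at least $1-\beta$ within $\kappa^{n/p}\,\mathrm{poly}(n,\kappa,GR/\epsilon,\ln(1/\beta))$ evaluations.*

*Proof:* Put $h_k=2^{-k/n}GR$, $C_k=\{g\le h_k\}$ and $H=\lceil n\log_2(GR/\epsilon)\rceil$. Let

$$\Phi_{k,t}x=\gamma_x\big(1-t(1-2^{-1/n})\big).$$

Under non-negative Ricci curvature, the preimage of a set $A$ under $x\mapsto\gamma_x(\theta)$ has volume at most $\theta^{-n}\mu(A)$ [28]. So Assumption A holds with $\rho=\epsilon/(2nG)$ and $\Lambda=R/\rho$.

Use bins of width $(\epsilon/2)^p/n$. If $b(x)\le b(z)$ and $z\in C_k$, then $g(x)^p\le\kappa(1+1/n)h_k^p$. Hence (1) holds with $2^B\le2e\kappa^{n/p}$, and Thm. V.2 applies. ■

Both corollaries survive bending. Suppose the landscape is transformed by an unknown volume-preserving bijection which, along with its inverse, is $\sigma$-Lipschitz. Assumption A then holds with $\rho/\sigma$ and $\sigma^2\Lambda$, while $H$, $L$ and $B$ are unchanged. The exponential factor is the same.

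## VII. Conclusions

The cost of descending a funnel is governed by the entropy over which the energy can mislead. For the funnels considered here, $B$ such bits cost a factor $2^B$, and the total entropy $H$ enters only polynomially. A visit histogram attains this cost because, with high probability, it remains an underestimator of the best bias until the bottom is found.

The polynomial factors have not been optimized, and they include the number of energy bins. The results are therefore most informative in high dimension, as in flexible docking. We make no claim about practical performance on six-dimensional rigid docking.
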